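# Randomized extended tile method for inconsistent tensor equations under t-product: an ℓ<sub>2/3</sub> work bound

Claude

*Autonomous unpublished manuscript*

## Abstract

The tensor randomized extended average block Kaczmarz (TREABK) method uses a whole block row and a whole block column in each iteration. We propose a pseudoinverse-free extended method that uses only their intersection, called a tile, and stores a few past products for each nonzero tile. It converges linearly in mean square to the minimum-norm least-squares solution, with no rank or consistency assumption. Given a lower bound $\sigma$ on the smallest nonzero singular value, it needs $O(n+\Lambda/\sigma)$ tile products per digit of accuracy. Here $n$ counts the nonzero tiles, and $\Lambda$ is at most the sum of the $\ell_{2/3}$ quasi-norms of the rows and columns of the array of tile norms. This improves the work bounds of TREABK on ill-conditioned equations, and those of accelerated row, column and entrywise methods when the tile norms decay. For tile norms decaying away from the diagonal, small $\sigma$ and unrestricted block sizes, the bound is optimal among zero-respecting methods, up to a factor polylogarithmic in the number of blocks.

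**Keywords** Tensor systems · Randomized extended Kaczmarz · T-product · Variance reduction

## 1 Introduction

The t-product [1] allows a third-order tensor to act as a linear operator. Restoring a blurred and noisy image, for example, leads to the equation

$$\mathcal A*\mathcal X=\mathcal B,\qquad \mathcal A\in\mathbb R^{N_1\times N_2\times N_3},\quad \mathcal B\in\mathbb R^{N_1\times K\times N_3}. \tag{1}$$

Noise usually makes (1) inconsistent, and $\mathcal A$ may be ill-conditioned or rank-deficient. We seek the minimum-norm least-squares solution $\bar{\mathcal X}=\mathcal A^\dagger*\mathcal B$. Let $\sigma_{\min}$ denote the smallest nonzero singular value of the operator.

For consistent matrix equations, Strohmer and Vershynin [2] established linear convergence of the randomized Kaczmarz method. Zouzias and Freris [3] handled inconsistency with a second sequence that learns the residual. Du, Si and Sun [4] combined this extension with the averaged blocks of Necoara [5]. In the bounds for these methods, a row of norm $a$ is visited about $(a/\sigma_{\min})^2$ times per digit. Nesterov acceleration with suitable sampling lowers this to $a/\sigma_{\min}$ [6, 7]. Other recent methods exploit large outlying singular values [8] or replace the column steps by variance reduction [9].

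Ma and Molitor [10] brought the randomized Kaczmarz method to the t-product, and Huang and Zhong [11] gave extended versions. An, Liang, Jiao and Liu [12] removed the pseudoinverses with TREABK. Their main theorem [12, Theorem 2] gives mean-square convergence to $\bar{\mathcal X}$ with a factor no smaller than

$$1-\frac{\sigma_{\min}^2}{\beta\|\mathcal A\|_F^2}, \tag{2}$$

where $\beta$ is the largest ratio of squared spectral norm to squared Frobenius norm among the blocks. Greedy block selection [13] and heavy-ball coordinate descent [14] have since been studied for (1).

All these methods work with entire rows or columns, so a tiny entry is used as often as the largest entry next to it. Entrywise methods for matrices reduce this waste [15–17]. The closest result we know is that of Carmon, Jin, Sidford and Tian [17]. For a matrix $A$ of full column rank, their running time is, up to logarithms,

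$$\operatorname{nnz}(A)+\frac{\sqrt{\operatorname{nnz}(A)}}{\sigma_{\min}}\max\Big\{\sum_i\|A_{i,:}\|_1^2,\ \sum_j\|A_{:,j}\|_1^2\Big\}^{1/2}. \tag{3}$$

Small entries still enlarge the second term through $\operatorname{nnz}(A)$.

We propose a tensor randomized extended tile (TRET) method. It keeps the two partitions and the two-stage structure of TREABK, but each iteration uses one tile $\mathcal A_{\mathcal I_i,\mathcal J_j,:}$. Let $a_{ij}$ be the spectral norm of this tile. Given $0<\sigma\le\sigma_{\min}$, the number of tile products per digit is at most a universal constant times

$$\#\{(i,j):a_{ij}\ne0\}+\frac1\sigma\bigg[\sum_i\Big(\sum_j a_{ij}^{2/3}\Big)^{3/2}+\sum_j\Big(\sum_i a_{ij}^{2/3}\Big)^{3/2}\bigg]. \tag{4}$$

For matrices with $1\times1$ tiles and $\sigma=\sigma_{\min}$, (4) is at most twice (3), and it can be polynomially smaller. A second sampling rule replaces the quadratic dependence on $1/\sigma_{\min}$ in (2) by a linear one, tile by tile. We also show that the exponent $2/3$ cannot be increased within the class of zero-respecting methods.

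Several ingredients come from earlier work. The table of past products is that of SAGA [18], applied to saddle-point problems in [19]. Our correction term is an explicit substitute for the proximal step of Point-SAGA [20, 21]. Sampling by fractional powers of Lipschitz constants appears in [7, 22]. The cross term in our Lyapunov function is a device from hypocoercivity [23], and deferred updates are standard [24]. The lower bound is a branching version of Nesterov's chain example [25]. Our contribution is the tile iteration, its bound (4) for arbitrary rank, and the lower bound in the tile model.

Section 2 collects notation and sampling weights. Section 3 derives TRET and proves its convergence. Section 4 compares work bounds and proves the lower bound. Section 5 concludes.

## 2 Notations and preliminaries

### 2.1 Notations

We write $[m]=\{1,\dots,m\}$ and assume $\mathcal A\neq0$. Tensors and pairs of tensors carry the Frobenius inner product, and $\|\cdot\|$ is the associated norm on pairs. We put $\mathcal B_\perp=\mathcal B-\mathcal A*\bar{\mathcal X}$.

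Let $\{\mathcal I_1,\dots,\mathcal I_s\}$ and $\{\mathcal J_1,\dots,\mathcal J_t\}$ partition $[N_1]$ and $[N_2]$ into sets of size at most $\tau_1$ and $\tau_2$. For $e=(i,j)$, the *tile* $\mathcal A_e$ agrees with $\mathcal A$ on $\mathcal I_i\times\mathcal J_j\times[N_3]$ and is zero elsewhere. Let $\Omega=\{e:\mathcal A_e\ne0\}$, so that $\mathcal A=\sum_{e\in\Omega}\mathcal A_e$.

A *tile product* is a t-product of $\mathcal A_e$ or $\mathcal A_e^\top$ with a tensor having $K$ lateral slices. With all tensors kept in the Fourier domain, it costs $O(\tau_1\tau_2KN_3)$ operations.

### 2.2 Preliminaries

**Definition 1** [1] Let $\operatorname{bcirc}(\mathcal A)$ be the block circulant matrix generated by the frontal slices of $\mathcal A$. Let unfold stack the frontal slices, with inverse fold. Then

$$\mathcal A*\mathcal X=\operatorname{fold}(\operatorname{bcirc}(\mathcal A)\operatorname{unfold}(\mathcal X)).$$

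The tensors $\mathcal A^\top$ and $\mathcal A^\dagger$ correspond to $\operatorname{bcirc}(\mathcal A)^\top$ and $\operatorname{bcirc}(\mathcal A)^\dagger$. The numbers $\|\mathcal A\|_2$ and $\sigma_{\min}$ are the largest and the smallest nonzero singular values of $\operatorname{bcirc}(\mathcal A)$.

Thus multiplication by $\mathcal A^\top$ is the adjoint of multiplication by $\mathcal A$, and multiplication by $\mathcal A^\dagger$ is its pseudoinverse. In particular, $\mathcal A^\top*\mathcal B_\perp=0$ and $\bar{\mathcal X}\in\operatorname{range}(\mathcal A^\top)$.

**Definition 2** Positive weights $(\omega_e)_{e\in\Omega}$ are *admissible* if, for all $\mathcal X$ and $\mathcal Z$,

$$\sum_e\frac{\|\mathcal A_e*\mathcal X\|_F^2}{\omega_e^2}\le\|\mathcal X\|_F^2,\qquad \sum_e\frac{\|\mathcal A_e^\top*\mathcal Z\|_F^2}{\omega_e^2}\le\|\mathcal Z\|_F^2 . \tag{5}$$

We write $\Lambda=\sum_e\omega_e$.

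**Lemma 1** *Both of the following choices are admissible.*

*(a) $\omega_{ij}=\max\{\|\mathcal A_{\mathcal I_i,:,:}\|_2,\|\mathcal A_{:,\mathcal J_j,:}\|_2\}$.*

*(b) $\omega_{ij}=a_{ij}^{2/3}\max\{\lambda_i,\mu_j\}^{1/2}$, where $a_{ij}\ge\|\mathcal A_{(i,j)}\|_2$ are any upper bounds, $\lambda_i=\sum_ja_{ij}^{2/3}$ and $\mu_j=\sum_ia_{ij}^{2/3}$.*

*For choice (b),*

$$\Lambda\le\sum_i\lambda_i^{3/2}+\sum_j\mu_j^{3/2}. \tag{6}$$

*Proof* Put $\mathcal X_j=\mathcal X_{\mathcal J_j,:,:}$, and consider the terms of the first sum in (5) that belong to a nonzero block column $j$. For (a), they add up to at most

$$\|\mathcal A_{:,\mathcal J_j,:}*\mathcal X_j\|_F^2\big/\|\mathcal A_{:,\mathcal J_j,:}\|_2^2\le\|\mathcal X_j\|_F^2.$$

For (b), they add up to at most $\sum_i(a_{ij}^{2/3}/\mu_j)\|\mathcal X_j\|_F^2=\|\mathcal X_j\|_F^2$. Summing over $j$ gives the first inequality in (5). The second follows in the same way from the block rows. Summing $\omega_{ij}\le a_{ij}^{2/3}(\lambda_i^{1/2}+\mu_j^{1/2})$ gives (6). □

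## 3 The tensor randomized extended tile algorithm

As in other extended methods, we find $\mathcal Z=\mathcal B_\perp$ while solving $\mathcal A*\mathcal X=\mathcal B-\mathcal Z$. An update by one tile does not preserve the conditions $\mathcal B-\mathcal Z\in\operatorname{range}(\mathcal A)$ and $\mathcal X\in\operatorname{range}(\mathcal A^\top)$. We therefore enforce them with multipliers $\mathcal W$ and $\mathcal V$. For a parameter $\sigma>0$, consider

$$\begin{cases}\sigma\mathcal Z+\mathcal A*\mathcal W=\sigma\mathcal B,\\ -\mathcal A^\top*\mathcal Z=0,\end{cases}\qquad\qquad \begin{cases}\sigma\mathcal X+\mathcal A^\top*\mathcal V=0,\\ -\mathcal A*\mathcal X=\mathcal Z-\mathcal B.\end{cases} \tag{7}$$

The two systems have a common form. Let $(\mathcal L,\mathcal L_e)$ stand for either $(\mathcal A,\mathcal A_e)$ or $(\mathcal A^\top,\mathcal A_e^\top)$. For a pair of tensors $u=(u_1,u_2)$, define

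$$Du=(u_1,0),\qquad S_eu=(\mathcal L_e*u_2,\,-\mathcal L_e^\top*u_1),\qquad S=\sum_eS_e .$$

Each system in (7) reads $(\sigma D+S)u=f$, and each $S_e$ is skew-adjoint.

Fix admissible weights and set

$$\Gamma=|\Omega|+\frac\Lambda\sigma,\qquad r_e=4(\sigma+\omega_e),\qquad \eta=\frac1{\sum_er_e}=\frac1{4\sigma\Gamma}.$$

These definitions and (5) give

$$\sum_e\frac{\|S_eu\|^2}{r_e^2}\le\frac{\|u\|^2}{16},\qquad r_e\ge4\sigma,\qquad \eta\sigma\le\frac14 . \tag{8}$$

A *state* $\xi=(u,(g_e)_{e\in\Omega})$ consists of a pair $u$ and a table of pairs $g_e$. One *step* with source $f$ and tile $e$ is

$$u'=(I+\eta\sigma D)^{-1}\Big(u+\eta f-\eta\sum_{e'\in\Omega}g_{e'}\Big), \tag{9}$$

$$d_e=g_e-S_eu',\qquad u^+=u'+\frac{d_e}{r_e}-\frac{2S_ed_e}{r_e^2},\qquad g_e^+=S_eu' . \tag{10}$$

The other table entries are unchanged. The inverse in (9) only divides the first component by $1+\eta\sigma$.

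---

**Algorithm 1** Tensor randomized extended tile (TRET) method

Choose $\sigma>0$ and admissible weights. Set $(\mathcal Z^{(0)},\mathcal W^{(0)})$, $(\mathcal X^{(0)},\mathcal V^{(0)})$ and their two tables to zero.

**for** $k=0,1,2,\dots$ **do**

1. Draw $e\in\Omega$ with probability $\eta r_e$, independently of the past.
2. Obtain $(\mathcal Z^{(k+1)},\mathcal W^{(k+1)})$ and its table from (9)–(10), with $\mathcal L=\mathcal A$ and $f=(\sigma\mathcal B,0)$.
3. Obtain $(\mathcal X^{(k+1)},\mathcal V^{(k+1)})$ and its table from (9)–(10), with $\mathcal L=\mathcal A^\top$ and $f=(0,\mathcal Z^{(k)}-\mathcal B)$.

**end for**

---

Although (9) changes every block, most of these changes can be deferred.

**Lemma 2** *An iteration of Algorithm 1 can be implemented with eight tile products and $O((\tau_1+\tau_2)KN_3)$ further operations. Forming the output costs $O((N_1+N_2)KN_3)$ operations.*

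*Proof* Update (10) applies $S_e$ twice, which takes four tile products for each system. For $e=(i,j)$, the pairs $g_e$, $d_e$ and $u^+-u'$ are supported on the blocks $\mathcal I_i$ and $\mathcal J_j$.

Maintain the two table sums $(\mathcal G_Z,\mathcal G_W)$ and $(\mathcal G_X,\mathcal G_V)$. On a given block, they change only when a tile meeting that block is drawn. Put

$$\theta=(1+\eta\sigma)^{-1},\qquad \mathcal Z_\infty=\mathcal B-\mathcal G_Z/\sigma,\qquad \mathcal X_\infty=-\mathcal G_X/\sigma.$$

Between two such draws, $\ell$ applications of (9) act on the block as

$$\mathcal Z\mapsto\mathcal Z_\infty+\theta^\ell(\mathcal Z-\mathcal Z_\infty),\qquad \mathcal X\mapsto\mathcal X_\infty+\theta^\ell(\mathcal X-\mathcal X_\infty),\qquad \mathcal W\mapsto\mathcal W-\eta\ell\mathcal G_W,$$

$$\mathcal V\mapsto\mathcal V+\eta\ell(\mathcal Z_\infty-\mathcal B-\mathcal G_V)+\eta\frac{1-\theta^\ell}{1-\theta}(\mathcal Z-\mathcal Z_\infty).$$

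We record when each block was last updated, and apply these formulas when it is next needed and at the end. A scalar power counts as one operation, and an alias table allows sampling in constant time. □

We now turn to convergence. Equip the states with the Euclidean norm

$$\|\xi\|_*^2=\|u\|^2+2\sum_e\frac{\|g_e\|^2}{r_e^2},$$

and define $Ju=(u,(S_eu)_e)$. Let $J^*$ be the adjoint of $J$. By (8),

$$\|Ju\|_*^2\le\tfrac98\|u\|^2,\qquad J^*\xi=u-2\sum_e\frac{S_eg_e}{r_e^2},\qquad \|J^*\xi\|^2\le\tfrac98\|\xi\|_*^2 . \tag{11}$$

Let $T_e$ be the linear map on states given by a step with $f=0$. In the next two lemmas, $\xi$ is fixed and the expectation is over $e$. Note that $u'$ does not depend on the tile drawn, so $d_e$ is defined for all $e$. Put

$$p=u'-u,\qquad v=\eta\sum_e\frac{\|d_e\|^2}{r_e}=\mathbb E\frac{\|d_e\|^2}{r_e^2},\qquad \Theta=\|p\|^2+\tfrac34v .$$

**Lemma 3** *For every state $\xi$,*

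$$\mathbb E\|T_e\xi\|_*^2\le\|\xi\|_*^2-2\eta\sigma\|u_1'\|_F^2-\Theta .$$

*Proof* Let $G=\sum_eg_e$. By (9), $p=-\eta(\sigma Du'+G)$. Hence

$$\|u'\|^2=\|u\|^2+2\langle u',p\rangle-\|p\|^2=\|u\|^2-2\eta\sigma\|u_1'\|_F^2-2\eta\langle u',G\rangle-\|p\|^2 .$$

Let $c_e=u^+-u'$. Skew-adjointness gives $\langle u',d_e\rangle=\langle u',g_e\rangle$ and $\langle d_e,S_ed_e\rangle=0$. Also $\|S_e\|\le r_e/4$ by (8). Therefore

$$2\,\mathbb E\langle u',c_e\rangle=2\eta\langle u',G\rangle+4\eta\sum_e\frac{\langle S_eu',d_e\rangle}{r_e},\qquad \mathbb E\|c_e\|^2\le\tfrac54v . \tag{12}$$

Since $g_e=S_eu'+d_e$, the expected change in the table part of $\|\xi\|_*^2$ is

$$2\eta\sum_e\frac{\|S_eu'\|^2-\|g_e\|^2}{r_e}=-4\eta\sum_e\frac{\langle S_eu',d_e\rangle}{r_e}-2v .$$

When these contributions are added, all inner products cancel and the claim follows. □

Lemma 3 shows no direct decay of the multiplier $u_2$, whose limit need not be unique. We obtain a contraction by factoring out this freedom and adding a cross term. Define

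$$\nu=\min\Big\{1,\frac{\sigma_{\min}}\sigma\Big\},\qquad \rho=1-\frac{\nu^2\eta\sigma}{10}=1-\frac{\nu^2}{40\Gamma}. \tag{13}$$

**Lemma 4** *There is a quadratic form $H$ such that every state $\xi=(u,(g_e))$ satisfies*

$$\tfrac78\|u_1\|_F^2\le H(\xi)\le\tfrac98\|\xi\|_*^2,\qquad \mathbb E\,H(T_e\xi)\le\rho H(\xi).$$

*Proof* Write $L$ for multiplication by $\mathcal L$. Let $\mathcal N=\{J(0,w):Lw=0\}$, and let $\Pi$ be the orthogonal projector onto $\mathcal N^\perp$ in the state space. The operator $\Psi=\nu\sigma L^\dagger$ has norm at most one. For a pair $m$, put $\Phi(m)=\langle\Psi m_1,m_2\rangle$, so that $|\Phi(m)|\le\frac12\|m\|^2$. Define

$$H(\xi)=\|\Pi\xi\|_*^2+\frac\nu5\,\Phi(J^*\Pi\xi).$$

By (11), $\frac78\|\Pi\xi\|_*^2\le H(\xi)\le\frac98\|\Pi\xi\|_*^2$. Since $\Pi$ does not change $u_1$, the first assertion follows.

Every $T_e$ fixes $\mathcal N$ pointwise, so $H(T_e\xi)=H(T_e\Pi\xi)$. We may thus assume $\xi\in\mathcal N^\perp$. Put $m=J^*\xi$. Then $m_2\perp\operatorname{null}(L)$, that is, $L^\dagger Lm_2=m_2$.

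Let $\Delta=T_e\xi-\xi$. Its $u$-part is $p+c_e$, and its only table entry is $-d_e$, in position $e$. By (10) and (11), $J^*\Delta=p+d_e/r_e$. Consequently,

$$\mathbb E\,J^*\Delta=p+\eta(G-Su')=-\eta\,(\sigma u_1'+Lu_2',\ -L^\top u_1'). \tag{14}$$

The second component of (14) is orthogonal to $\operatorname{null}(L)$, so $\mathbb E\Delta\in\mathcal N^\perp$. Hence

$$J^*\Pi T_e\xi=m+z,\qquad z=J^*\Pi\Delta,$$

where $\mathbb Ez$ is also given by (14). By (11) and (12),

$$\mathbb E\,\Phi(z)\le\tfrac9{16}\,\mathbb E\|\Delta\|_*^2\le\tfrac9{16}\big(2\|p\|^2+\tfrac52v+2v\big)\le\tfrac{27}8\Theta . \tag{15}$$

The part of $\mathbb E\,\Phi(m+z)$ that is linear in $z$ equals

$$\begin{aligned}
&-\eta\sigma\langle\Psi u_1',m_2\rangle-\nu\eta\sigma\langle u_2',m_2\rangle+\nu\eta\sigma\langle LL^\dagger m_1,u_1'\rangle\\
&\quad=-\nu\eta\sigma\langle u',m\rangle+\nu\eta\sigma\langle(I+LL^\dagger)m_1,u_1'\rangle-\eta\sigma\langle\Psi u_1',m_2\rangle\\
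&\quad\le-\nu\eta\sigma\langle u',m\rangle+\tfrac{12}5\eta\sigma\|u_1'\|_F\|\xi\|_* .
\end{aligned} \tag{16}$$

The last line uses $2\|m_1\|_F+\|m_2\|_F\le\sqrt5\,\|m\|\le\frac{12}5\|\xi\|_*$. Moreover,

$$\langle u',m\rangle=\|\xi\|_*^2-\langle\xi-Ju',\xi\rangle_*\ge\tfrac34\|\xi\|_*^2-\|\xi-Ju'\|_*^2 .$$

Since $\xi-Ju'=(-p,(d_e)_e)$, (8) gives

$$\eta\sigma\|\xi-Ju'\|_*^2\le\tfrac14\|p\|^2+\tfrac12v\le\tfrac23\Theta .$$

Combining these two estimates with (15) and (16), and using $\frac{27}8+\frac23<5$, we get

$$\mathbb E\,\Phi(m+z)\le\Phi(m)-\tfrac34\nu\eta\sigma\|\xi\|_*^2+\tfrac{12}5\eta\sigma\|u_1'\|_F\|\xi\|_*+5\Theta .$$

Multiply by $\nu/5$ and add Lemma 3, noting that $\|\Pi T_e\xi\|_*\le\|T_e\xi\|_*$. The coefficient of $\Theta$ is $\nu-1\le0$, so

$$\mathbb E\,H(T_e\xi)\le H(\xi)+\eta\sigma\Big(-2\|u_1'\|_F^2+\tfrac{12}{25}\nu\|u_1'\|_F\|\xi\|_*-\tfrac3{20}\nu^2\|\xi\|_*^2\Big).$$

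The first two terms in parentheses add up to at most $\frac3{100}\nu^2\|\xi\|_*^2$. Thus $H$ decreases in expectation by at least

$$\tfrac3{25}\nu^2\eta\sigma\|\xi\|_*^2\ge\tfrac1{10}\nu^2\eta\sigma H(\xi).\qquad\square$$

If $(\sigma D+S)u^\star=f$, then $Ju^\star$ is fixed by every step with source $f$, because $u'=u^\star$ and $d_e=0$. The difference between a state and $Ju^\star$ therefore evolves by $T_e$. We apply this first to the residual sequence. Put

$$R_0^2=\|\bar{\mathcal X}\|_F^2+\|\mathcal B_\perp\|_F^2/\sigma^2 .$$

**Theorem 1** *For any $\sigma>0$ and any admissible weights, Algorithm 1 satisfies*

$$\mathbb E\big[\|\mathcal Z^{(k)}-\mathcal B_\perp\|_F^2\big]\le\tfrac32\,\rho^k\sigma^2R_0^2 .$$

*Proof* The pair $u^\star=(\mathcal B_\perp,\sigma\bar{\mathcal X})$ solves the first system in (7), and $\|u^\star\|=\sigma R_0$. The initial error state is $-Ju^\star$. By Lemma 4 and (11),

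$$\mathbb E\big[\|\mathcal Z^{(k)}-\mathcal B_\perp\|_F^2\big]\le\tfrac87\rho^kH(Ju^\star)\le\tfrac87\big(\tfrac98\big)^2\rho^k\|u^\star\|^2,$$

and $\frac87(\frac98)^2=\frac{81}{56}<\frac32$. □

**Theorem 2** *Let $\mathcal A\ne0$ and $\mathcal B$ be arbitrary. For any $\sigma>0$ and any admissible weights, Algorithm 1 satisfies*

$$\mathbb E\big[\|\mathcal X^{(k)}-\mathcal A^\dagger*\mathcal B\|_F^2\big]\le3\Big(\frac1\nu+\frac k{4\Gamma}\Big)^2\Big(1-\frac{\nu^2}{40\Gamma}\Big)^kR_0^2, \tag{17}$$

*where $\Gamma=|\Omega|+\Lambda/\sigma$ and $\nu=\min\{1,\sigma_{\min}/\sigma\}$. If $\sigma\le\sigma_{\min}$ and $0<\delta<1$, the mean-square error is at most $\delta R_0^2$ whenever*

$$k\ge80\,\Gamma\ln(700/\delta).$$

*With the weights of Lemma 1(b) and $a_{ij}=\|\mathcal A_{(i,j)}\|_2$, the number $\Gamma$ is at most (4).*

*Proof* Take $\mathcal L=\mathcal A^\top$ and

$$u^\star=\big(\bar{\mathcal X},\,-\sigma(\mathcal A^\top)^\dagger*\bar{\mathcal X}\big).$$

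Since $\bar{\mathcal X}\in\operatorname{range}(\mathcal A^\top)$, this pair solves the second system in (7) with $\mathcal Z=\mathcal B_\perp$. It satisfies $\|u^\star\|^2\le2R_0^2/\nu^2$.

Let $\xi_k$ be the state of the second system at iteration $k$, minus $Ju^\star$. A step depends on $u$ and $f$ only through $u+\eta f$. Hence

$$\xi_{k+1}=T_e(\xi_k+\zeta_k),$$

where $\zeta_k$ has $u$-part $(0,\eta(\mathcal Z^{(k)}-\mathcal B_\perp))$ and zero table. The tile $e$ is independent of $(\xi_k,\zeta_k)$.

Put $E_k=(\mathbb E\,H(\xi_k))^{1/2}$. As $H$ is a nonnegative quadratic form, $\sqrt H$ is a seminorm. Lemma 4, Minkowski's inequality and Theorem 1 give

$$E_{k+1}\le\sqrt\rho\,\Big(E_k+\sqrt{\tfrac98\cdot\tfrac32}\;\eta\sigma\rho^{k/2}R_0\Big),\qquad E_0\le\tfrac98\|u^\star\| .$$

By induction and $\eta\sigma=1/(4\Gamma)$,

$$\big(\mathbb E\|\mathcal X^{(k)}-\bar{\mathcal X}\|_F^2\big)^{1/2}\le\sqrt{\tfrac87}\,E_k\le\rho^{k/2}R_0\Big(\sqrt{\tfrac{81}{28}}\,\frac1\nu+\sqrt{\tfrac{27}{14}}\,\frac k{4\Gamma}\Big).$$

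Both square roots in parentheses are below $\sqrt3$, which proves (17).

Now let $\nu=1$ and $x=k/(40\Gamma)$. The right side of (17) is at most $3(1+10x)^2\exp(-x)R_0^2$. The function $3(1+10x)^2\exp(-x/2)$ is largest at $x=3.9$, where it is below $700$. This gives the iteration count. The last assertion is (6). □

**Remark 1** The two tables hold at most $2|\Omega|(\tau_1+\tau_2)KN_3$ numbers, which TREABK does not need. For equal-sized blocks this is of the order of the storage for the nonzero tiles, provided $K\le\min\{\tau_1,\tau_2\}$. For larger $K$, the lateral slices of $\mathcal B$ can be processed in batches.

## 4 Work comparisons and a lower bound

The comparisons in this section are analytical and assume exact arithmetic. We report no numerical experiments. In Sections 4.1 and 4.2 we take $\sigma=\sigma_{\min}$.

### 4.1 Row and column methods

For $e=(i,j)$, let

$$\kappa_e=\max\{\|\mathcal A_{\mathcal I_i,:,:}\|_2,\|\mathcal A_{:,\mathcal J_j,:}\|_2\}/\sigma_{\min}.$$

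One TREABK iteration performs, on average,

$$2\big(\|\mathcal A_{\mathcal I_i,:,:}\|_F^2+\|\mathcal A_{:,\mathcal J_j,:}\|_F^2\big)/\|\mathcal A\|_F^2$$

products with the tile $e$. Over the time scale $\beta\|\mathcal A\|_F^2/\sigma_{\min}^2$ of (2), it therefore performs at least $2\sum_{e\in\Omega}\kappa_e^2$ tile products in expectation, even if zero tiles are skipped. With the weights of Lemma 1(a), TRET has

$$\Gamma=\sum_{e\in\Omega}(1+\kappa_e).$$

If $\operatorname{bcirc}(\mathcal A)$ has full row or column rank, then every $\kappa_e\ge1$. In that case, up to a constant, each $\kappa_e^2$ is replaced by $\kappa_e$. For general rank, the order of the work gains one additional pass over the tiles per digit. The sum $\sum_e\kappa_e$ is the order obtained by applying the acceleration of [7] to both the row and the column stage. The weights of Lemma 1(b) can do much better, as we show next.

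### 4.2 Entrywise methods

Let $N_3=K=1$ and use $1\times1$ tiles. If row $i$ has $n_i$ nonzero entries, Hölder's inequality gives $\lambda_i^{3/2}\le\sqrt{n_i}\,\|A_{i,:}\|_1$. By the Cauchy–Schwarz inequality,

$$\sum_i\lambda_i^{3/2}\le\sqrt{\operatorname{nnz}(A)}\,\Big(\sum_i\|A_{i,:}\|_1^2\Big)^{1/2}.$$

The same holds for columns, so (4) is at most twice (3). Table 1 shows that the gap can be polynomial.

**Table 1** Orders of the work bounds, without logarithms or preconditioning, for an $N\times N$ matrix with arbitrary signs and $|A_{ij}|\asymp(1+|i-j|)^{-2}$

| Method | Work | Work when $\sigma_{\min}\asymp1/N$ |
|---|---|---|
| TREABK [12] | $N^2/\sigma_{\min}^2$ | $N^4$ |
| Accelerated row or column method [7] | $N^2/\sigma_{\min}$ | $N^3$ |
| Entrywise method [17] | $N^2+N^{3/2}/\sigma_{\min}$ | $N^{5/2}$ |
| TRET | $N^2+N/\sigma_{\min}$ | $N^2$ |

**Remark 2** TRET does not have the best bound on every input. For very tall tensors with tiles of equal norm, methods that use only rows can be cheaper. Methods such as [8] benefit from spectral outliers, which Theorem 2 does not exploit.

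### 4.3 Optimality for decaying tiles

Let $s=t$, and let $\varphi$ be positive and nonincreasing on $\{0,\dots,s-1\}$. Denote by $\mathcal C(\varphi,\sigma)$ the class of equations, with blocks of any size, such that

$$\|\mathcal A_{(i,j)}\|_2\le\varphi(|i-j|),\qquad\sigma_{\min}\ge\sigma .$$

Put $M=\max_{h\in[s]}h^{3/2}\varphi(h-1)$.

For the lower bound it suffices to take $N_3=K=1$. We adapt the notion of a zero-respecting method from [26].

**Definition 3** Initially, the *reached* indices are the rows on which $\mathcal B$ is nonzero. A tile product also reaches each row or column joined to a previously reached index by a nonzero entry of that tile. A method is *zero-respecting* if its output is supported on reached columns.

The class contains every method that builds its vectors from $\mathcal B$ by tile products, linear combinations and coordinate scalings, however the tiles and scalars are chosen. Examples are TREABK, accelerated Kaczmarz methods, LSQR and TRET, all started from zero. For products with the whole matrix, a lower bound without such a restriction is proved in [27].

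**Theorem 3** *Let $0<\sigma\le M/(4s)$ and $T\ge0$. There is a consistent equation in $\mathcal C(\varphi,\sigma)$, with $\bar{\mathcal X}\ne0$, on which every output $\mathcal X$ of a zero-respecting method using at most $T$ tile products satisfies*

$$\|\mathcal X-\bar{\mathcal X}\|_F^2\ge\frac14\exp\Big(-\frac{96\,\sigma T}{sM}\Big)\|\bar{\mathcal X}\|_F^2 .$$

*Proof* Let $h$ attain the maximum defining $M$. Put $a=\varphi(h-1)$ and $q=1-2\sigma/(a\sqrt h)$. Since $a\sqrt h=M/h\ge4\sigma$, we have $\frac12\le q<1$.

Choose $g=\lfloor s/h\rfloor\ge s/(2h)$ disjoint groups of $h$ consecutive indices in $[s]$. We place a copy of the following matrix $A_0$ on each group and set all other tiles to zero.

Fix a depth $\ell$. For $n\in[\ell]$, the rows of level $n$ are the words $(i_1,j_1,\dots,j_{n-1},i_n)$ with letters in the group. The columns of level $n$ are the words $(i_1,j_1,\dots,i_n,j_n)$. Each word belongs to the block named by its last letter, and its children are its one-letter extensions.

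Let $P$ have entry $h^{-1/2}$ where the column is a child of the row. Let $Q$ have entry $h^{-1/2}$ where the row is a child of the column. All other entries are zero. Set

$$A_0=\tfrac12a\sqrt h\,(P-qQ).$$

Each tile of $\sqrt hP$ or $\sqrt hQ$ is a partial permutation matrix. Thus tile $(i,j)$ of $A_0$ has norm at most $a\le\varphi(|i-j|)$. Since $PP^\top=I$ and $\|Q\|_2\le1$, we have

$$\|A_0^\top y\|\ge\tfrac12a\sqrt h\,(1-q)\|y\|=\sigma\|y\|\quad\text{for all }y.$$

The equation therefore lies in $\mathcal C(\varphi,\sigma)$.

Let $y_n$ and $x_n$ be the normalized indicator vectors of the rows and the columns of level $n$. With $y_{\ell+1}=0$ and $x_0=0$,

$$Px_n=y_n,\qquad Qx_n=y_{n+1},\qquad P^\top y_n=x_n,\qquad Q^\top y_n=x_{n-1}.$$

Take the right-hand side $\frac12a\sqrt h\,y_1$ in each group. Then $\bar x=\sum_nq^{n-1}x_n$ is a solution. The injective map $A_0^\top$ sends $\operatorname{span}\{y_n\}$ onto $\operatorname{span}\{x_n\}$, so $\bar x$ is the minimum-norm solution.

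Suppose $T_b$ products use tiles of group $b$. Initially only one-letter words are reached. By induction, any other word is first reached through its parent. Hence a column $(i_1,j_1,\dots,i_n,j_n)$ can be reached only if $(i_1,j_1),\dots,(i_n,j_n)$ is a subsequence of these $T_b$ tiles. For $n>6T_b/h^2$, the number of reached columns of level $n$ is thus at most

$$\binom{T_b}{n}\le\Big(\frac{3T_b}{n}\Big)^n\le\tfrac12h^{2n}.$$

This is half of that level. Since $\bar x$ is constant on each level, the squared error in the group is at least

$$\frac12\sum_{6T_b/h^2<n\le\ell}q^{2(n-1)}\ge\frac12\big(q^{12T_b/h^2}-q^{2\ell}\big)\|\bar x\|^2 .$$

Sum over the groups, using convexity and $\sum_bT_b\le T$. If $\ell$ is chosen so that $q^{2\ell}\le\frac12q^{12T/(gh^2)}$, the relative squared error is at least $\frac14q^{12T/(gh^2)}$. Finally, $gh^2\ge sh/2$ and

$$q\ge\exp(-2(1-q))=\exp\big(-4\sigma/(a\sqrt h)\big),$$

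which gives the claim. □

**Corollary 1** *Let $0<\sigma\le M/(4s)$ and $0<\delta\le\frac18$. Let $T^\star$ be the least budget of tile products with which a zero-respecting method attains mean-square error $\delta R_0^2$ on all matrix equations in $\mathcal C(\varphi,\sigma)$. There are universal constants $c,C>0$ such that*

$$c\,\frac{sM}\sigma\ln\frac1\delta\ \le\ T^\star\ \le\ C(1+\ln s)^{3/2}\,\frac{sM}\sigma\ln\frac1\delta .$$

*TRET attains the upper bound, also for tensor equations. If $\varphi(d)=(1+d)^{-\gamma}$ with $\gamma\ge0$ and $\gamma\ne\frac32$, then TRET is optimal up to a constant depending only on $\gamma$, and*

$$T^\star\asymp\frac{s^{\max\{1,\,5/2-\gamma\}}}{\sigma}\ln\frac1\delta .$$

*Proof* The lower bound follows from Theorem 3, since $R_0=\|\bar{\mathcal X}\|_F$ for a consistent equation. For the upper bound, use Lemma 1(b) with $a_{ij}=\varphi(|i-j|)$. Then

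$$|\Omega|\le s^2\le\frac{sM}{4\sigma},\qquad \Lambda\le2s\Big(2\sum_{h=1}^s\varphi(h-1)^{2/3}\Big)^{3/2}.$$

As $\varphi(h-1)^{2/3}\le M^{2/3}/h$, the sum is at most $M^{2/3}(1+\ln s)$. For the power law with $\gamma\ne\frac32$, we have $M=\max\{1,s^{3/2-\gamma}\}$, and the sum is at most $C_\gamma M^{2/3}$. Now apply Theorem 2 and Lemma 2. □

**Remark 3** For $\gamma=0$, replacing the $\ell_{2/3}$ quasi-norms in (4) by $\ell_p$ quasi-norms would give work of order $s^2+s^{1+1/p}/\sigma$ per digit. For $p>\frac23$ this contradicts Corollary 1. The exponent $\frac23$ is therefore the best possible for zero-respecting methods.

**Remark 4** For $\gamma>\frac32$, the proof of Theorem 3 has $h=1$ and counts only products with diagonal tiles. Add to its matrix the $s\times s$ direct summand $\frac12I+\frac12\varphi(s-1)\mathbf 1\mathbf 1^\top$, with one index in each block and zero right-hand side. The equation stays in $\mathcal C(\varphi,\sigma)$, and all its tiles are nonzero. A product with a whole block row or block column now costs $s$ tile products, of which one is diagonal. Under the assumptions of Corollary 1, every zero-respecting method restricted to such products, accelerated or not, thus needs at least $c\,(s^2/\sigma)\ln(1/\delta)$ tile products. TRET needs fewer by a factor of order $s$.

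## 5 Conclusion

We have introduced a pseudoinverse-free extended method that uses one tile per iteration and converges linearly in mean square to $\mathcal A^\dagger*\mathcal B$ for every equation (1) with $\mathcal A\neq0$. Given a lower bound on $\sigma_{\min}$, its work is governed by $\ell_{2/3}$ quasi-norms of the tile norms. For ill-conditioned equations with off-diagonal decay, this work is nearly optimal among zero-respecting methods. The method needs a table of past products, and we have not optimized its constants. Natural next steps are to shrink the table, to choose $\sigma$ adaptively, and to measure the practical performance on deblurring problems.
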